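# WHEN B-SPLINE DENSITY ESTIMATORS BEAT KERNELS: JUMPS, KINKS, AND DIOPHANTINE APPROXIMATION

Claude

*Autonomous unpublished manuscript*

We study the bi-orthogonal B-spline estimator of a fixed univariate density when its degree, bandwidth, and grid origin are cross-validated from an i.i.d. sample. For every bounded density, its mean integrated squared error is asymptotically at most twice that of the best Gaussian kernel estimator. Suppose that, for one of the degrees $p$ searched, the $p$th derivative of the density has bounded variation and a jump. Then the error is of smaller order than that of all standard kernel estimators with a global bandwidth, even if these are tuned with hindsight. For finitely many jumps, with pieces that are smooth and not all polynomials of degree at most $p$, we find the exact asymptotic error. It is governed by rational approximation of the singular points. For almost all of their positions, three jumps or four kinks leave the smooth-case rate exponent unchanged. From those numbers on, the normalized error does not converge, and its distribution over sample sizes, on a logarithmic scale, is described by a random lattice.

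## 1. INTRODUCTION

Cui, Kirkby, and Nguyen (2019) estimate a density by projecting the sample onto uniform B-splines, using the dual basis to compute the coefficients. Their simulations favor this *bi-orthogonal estimator* over kernel estimators, and they recommend it for sharply peaked densities. Their theory covers smooth densities, for which the linear spline and the Gaussian kernel share the rate $N^{-4/5}$. In their Remark 2 they note that the bias formula fails when a derivative is discontinuous, as happens at the edge of a support. They report that the estimator often does well regardless, and they leave the analysis open. This article determines what happens at such singularities, and shows that they separate the two methods in rate.

The kernel side is well understood. A jump in $f^{(p)}$ limits the mean integrated squared error (MISE) to the order $N^{-(2p+1)/(2p+2)}$; see Watson and Leadbetter (1963), van Eeden (1985), and Cline and Hart (1991). The usual calculation for a uniform grid gives the same order. For the histogram it gives $N^{-1/2}$, unless the jump is placed at a bin edge (Scott, 1992, Chap. 3). The established remedy is to let the resolution vary in space, by wavelet thresholding (Hall and Patil, 1995; Donoho, Johnstone, Kerkyacharian, and Picard, 1996) or by a variable bandwidth (Duval and Schmisser, 2024).

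We keep the grid uniform. Its two parameters suffice to put knots on two singular points, but in general on no more. However, knots need only be *close* to the singular points. Among the many bandwidths of about the right size, a few bring knots close to all of them at once, and cross-validation finds these without knowing where the points are. How close the knots can come is a question of simultaneous Diophantine approximation.

Our contributions concern a fixed density and integrated squared error (ISE). There are three:

1. For every bounded density, the cross-validated estimator asymptotically loses at most a factor of two in MISE against the best Gaussian kernel estimator. If $f^{(p)}$ has bounded variation and a jump, and degree $p$ is searched, it is infinitely more efficient than the whole kernel class of Section 1.2 (Theorem 2.2).

2. For piecewise smooth densities (Assumption 2), we obtain an exact asymptotic error formula, valid for every position of the singular points (Theorem 3.2).

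3. For the same densities, we derive the rate exponents from the arithmetic of those positions (Theorem 4.1). For almost all positions of at least three jumps, or at least four higher-order singularities, we show that there is no asymptotic MISE constant, and we identify the limit law that replaces it (Theorem 4.2).

Cross-validation of histogram grids goes back to Rudemo (1982) and Stone (1985). Oracle inequalities such as our Proposition 2.1 are of a known type; see Marron (1987) and Arlot and Lerasle (2016). What is new is the size of the oracle risk. Johnstone and Raimondo (2004) found Diophantine rates in boxcar deconvolution, where the arithmetic belongs to a known operator. Here it belongs to the unknown density. The passage from rational approximation to lattices is due to Dani (1985). Related limit laws for rational approximation appear in Kargaev and Zhigljavsky (1997) and Marklof (2024).

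Sections 1.1 and 1.2 define the estimators, and Section 2 compares them. Section 3 derives the error formula and Section 4 the rates. Section 5 concludes. All proofs are in the Appendix.

### 1.1. The Bi-orthogonal Estimator on a Movable Grid

Let $X,X_1,X_2,\dots$ be i.i.d. with density $f$. Write $R(u)=\|u\|_2^2$ and $\widehat u(\omega)=\int e^{i\omega x}u(x)dx$, and let $\|v\|_{\mathbb Z}$ be the distance from $v$ to the integers. Let $\varphi$ be the B-spline of degree $r$ with knots $0,\dots,r+1$, and let $\widetilde\varphi$ be its dual generator. Put
$$K(u,v)=\sum_{j\in\mathbb Z}\varphi(u-j)\widetilde\varphi(v-j).$$

Fix a maximal degree $\bar p\ge1$. A *grid* is a triple $G=(r,a,\tau)$ with degree $0\le r\le\bar p$, resolution $a>0$, and phase $\tau\in\mathbb R/\mathbb Z$. Its bandwidth is $1/a$, and its knots are the points with $ax-\tau\in\mathbb Z$. The orthogonal projection $P_G$ onto the corresponding spline space $\mathcal M_G$ has kernel $K_G(x,y)=aK(ax-\tau,ay-\tau)$. The bi-orthogonal estimator, without spectral filtering, is
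$$\bar f_G(x)=\frac1N\sum_{n=1}^NK_G(x,X_n).\tag{1}$$
For $r=0$ it is the regular histogram. We write
$$\mathrm{ISE}(G)=\|\bar f_G-f\|_2^2,\qquad M(G)=\mathbb E\,\mathrm{ISE}(G),\qquad B(G)=\|P_Gf-f\|_2^2,$$
and we let $M_N^*=\inf_GM(G)$, the infimum being over all grids.

### 1.2. Kernel Competitors

For $L\in L^2(\mathbb R)$, let $\widetilde f_L(x)=N^{-1}\sum_nL(x-X_n)$. Denote by $\mathcal K_V$ the class of $L$ for which $\widehat L$ has total variation at most $V$ on every interval $[\Omega,2\Omega]$, $\Omega>0$.

This class is closed under changes of bandwidth. For a suitable $V$, it contains any given integrable kernel for which $xL(x)$ is integrable and of bounded variation. This covers the Gaussian, Epanechnikov, and uniform kernels and their higher-order versions. The class also contains the sinc kernel and flat-top kernels with a monotone taper.

## 2. CROSS-VALIDATED GRIDS VERSUS KERNELS

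Let $\mathcal G_N$ be the set of grids with $1\le a\le N$ for which $a$ and $\tau$ are multiples of $1/N$. Let $\widehat G=(\hat r,\hat a,\hat\tau)$ minimize over $\mathcal G_N$ the least squares cross-validation criterion
$$\mathrm{CV}(G)=\|\bar f_G\|_2^2-\frac2{N(N-1)}\sum_{i\ne j}K_G(X_i,X_j).\tag{2}$$
Set $\mathrm{ISE}_N=\mathrm{ISE}(\widehat G)$ and $M_N^\circ=\min_{\mathcal G_N}M(G)$.

**PROPOSITION 2.1.** *Let $f$ be bounded. There is a constant $C$ such that, for large $N$ and with probability at least $1-N^{-3}$, both $\mathrm{ISE}_N$ and $M(\widehat G)$ differ from $M_N^\circ$ by at most*
$$C\left(\frac{M_N^\circ}{\log N}+\frac{\log^5N}{N}\right).$$
*The same bound holds for $|\mathbb E\,\mathrm{ISE}_N-M_N^\circ|$.*

**Proof.** Given in Appendix A.1. ■

**Assumption 1.** For some $0\le p\le\bar p$, the distributional derivative of $f$ of order $p+1$ is a finite signed measure $\mu$ with at least one atom. The atoms are at points $t_i$ and have masses $J_i\neq0$.

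Thus $f^{(p)}$ has bounded variation and jumps by $J_i$ at $t_i$, and $f$ is bounded. We speak of *jumps* when $p=0$ and of *kinks* when $p=1$. There may be infinitely many. Throughout,
$$m=2p+1,\qquad \kappa=\begin{cases}1,&p=0,\\2,&p\ge1.\end{cases}$$

**THEOREM 2.2.**

(*i*) *Let $f$ be any bounded density, and let $\mathrm{MISE}_b$ be the risk of the Gaussian kernel estimator with bandwidth $b$. Then*
$$\limsup_{N\to\infty}\frac{\mathbb E\,\mathrm{ISE}_N}{\inf_{b>0}\mathrm{MISE}_b}\le2.$$

(*ii*) *Under Assumption 1, $N^{m/(m+1)}\mathrm{ISE}_N\to0$ almost surely and in mean. Almost surely, $\hat r=p$ for all large $N$.*

(*iii*) *Under Assumption 1, for every $V$ there is $c>0$ such that, with probability tending to one, $\|\widetilde f_L-f\|_2^2\ge cN^{-m/(m+1)}$ for all $L\in\mathcal K_V$. Hence*
$$\frac{\mathrm{ISE}_N}{\inf_{L\in\mathcal K_V}\|\widetilde f_L-f\|_2^2}\longrightarrow0\quad\text{in probability.}\tag{3}$$

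**Proof.** Given in Appendix A.3. ■

**Remark 1.** The competitor in (3) may choose its kernel and bandwidth knowing both the sample and $f$. The proof of (ii) uses only integer $a$ and $\tau=0$. Therefore (3) also holds for the ordinary histogram with a cross-validated number of bins per unit length, at every density of bounded variation that has a jump.

Not every peak produces a gain. Consider the following condition, with $s>1/2$ and $0<\mathcal J<\infty$:
$$\lim_{\Omega\to\infty}\frac1{(c_2-c_1)\Omega}\int_{c_1\Omega}^{c_2\Omega}\omega^{2s}|\widehat f(\omega)|^2d\omega=\mathcal J\quad\text{for all }0<c_1<c_2.\tag{4}$$

**PROPOSITION 2.3.** *If $f$ is bounded and satisfies* (4) *with $s\notin\{1,\dots,\bar p+1\}$, then $M_N^*\ge cN^{-(2s-1)/(2s)}$ for some $c>0$ and all large $N$. A sinc kernel estimator attains this order.*

**Proof.** Given in Appendix A.2. ■

For example, a gamma density with shape $s\in[1,\bar p+1]$ satisfies (4). The spline improves on the kernel rate exactly when $s$ is an integer.

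## 3. ASYMPTOTIC MISE FOR PIECEWISE SMOOTH DENSITIES

**Assumption 2.** Assumption 1 holds with
$$\mu=\sum_{i=1}^kJ_i\delta_{t_i}+g(x)dx,$$
where $t_1<\dots<t_k$, $g\in L^1\cap L^2$, and $g\ne0$.

Here $g$ is the classical derivative $f^{(p+1)}$ away from the singular points. Examples include the exponential and Laplace densities and their finite location mixtures. For large enough $\bar p$, the chi-square, Nakagami, Weibull, and gamma test cases of Cui et al. (2019) are also covered.

### 3.1. Integrated Squared Bias

With $K$ of degree $p$, define
$$T(u,v)=\frac1{p!}\Big\{(u-v)_+^p-\int K(u,z)(z-v)_+^pdz\Big\},\qquad w(v)=\int T(u,v)^2du,\tag{5}$$
where $x_+^0=\mathbb 1[x\ge0]$. The function $w$ is the cost of a unit singularity at phase $v$. By Lemma A.3 it has period one and vanishes only on $\mathbb Z$, and
$$w(v)\sim c_p|v|^\kappa\quad\text{as }v\to0,\qquad c_p>0.$$
For $p=0$, $w(v)=v(1-v)$ on $[0,1]$.

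Let $\mathsf B_{p+1}$ be the Bernoulli polynomial of degree $p+1$, and put
$$\bar C_p=\int_0^1\Big(\frac{\mathsf B_{p+1}(u)}{(p+1)!}\Big)^2du,\qquad S=\bar C_pR(g).$$
The constants $\bar C_0=1/12$, $\bar C_1=1/720,\dots$ are those of the smooth theory (Unser and Daubechies, 1997).

**PROPOSITION 3.1.** *Under Assumption 2, as $a\to\infty$, uniformly in $\tau$ and $N$,*
$$B(p,a,\tau)\sim a^{-m}\sum_{i=1}^kJ_i^2w(at_i-\tau)+Sa^{-m-1},\qquad M(p,a,\tau)\sim B(p,a,\tau)+\frac aN.\tag{6}$$

**Proof.** Given in Appendix A.4. ■

Averaging (6) over $\tau$ gives a squared bias of order $a^{-m}$, and hence the kernel rate. The gain comes from the exceptional grids on which every term of the sum is small.

### 3.2. The Error Formula

For $k\ge2$, put $\ell=t_k-t_1$ and $\alpha_i=(t_i-t_1)/\ell$. The *configuration* of the singular points is
$$\alpha=(\alpha_2,\dots,\alpha_{k-1})\in\mathbb R^d,\qquad d=k-2.$$
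For $y=(y_2,\dots,y_{k-1})\in\mathbb R^d$, set $y_1=y_k=0$ and
$$\Theta(y)=c_p\min_{u,v\in\mathbb R}\sum_{i=1}^kJ_i^2\,|y_i+u\alpha_i+v|^\kappa.\tag{7}$$
Then $\Theta^{1/\kappa}$ is a quotient of a weighted $\ell^\kappa$ norm. It is a norm on $\mathbb R^d$, since $\Theta(y)=0$ forces $u=v=0$. For $k=1$, take $\ell=1$ and $d=0$. When $d=0$, $\Theta=0$. Define
$$\rho_N=\min_{q\in\mathbb N,\ n\in\mathbb Z^d}\left\{\frac q{\ell N}+\Big(\frac\ell q\Big)^m\Theta(q\alpha-n)+S\Big(\frac\ell q\Big)^{m+1}\right\}.\tag{8}$$
The integer $q\ge1$ counts the cells between the two outer singular points.

**THEOREM 3.2.** *Let Assumption 2 hold, with any configuration $\alpha$.*

(*i*) *$M_N^*\sim\rho_N$ and $\mathbb E\,\mathrm{ISE}_N\sim\rho_N$, and $\mathrm{ISE}_N/\rho_N\to1$ almost surely.*

(*ii*) *Almost surely, $\max_i\|\hat at_i-\hat\tau\|_{\mathbb Z}\to0$. That is, each singular point lies within a vanishing fraction of a bandwidth from a selected knot.*

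(*iii*) *If also $\mathbb E|X|^\eta<\infty$ for some $\eta>0$, then $\inf_G\mathrm{ISE}(G)/\rho_N\to1$ in probability, the infimum being over all grids.*

**Proof.** Given in Appendix A.4. ■

Under the moment condition, (iii) shows that no other rule for choosing the grid improves on cross-validation to first order.

## 4. RATES OF CONVERGENCE

### 4.1. Exponents

For real $Q\ge1$, let
$$D(Q)=\min\{|\alpha-n/q|_\infty:\ n\in\mathbb Z^d,\ q\in\mathbb N,\ q\le Q\},$$
with $D=0$ if $d=0$. Let $\lambda_-\le\lambda_+$ in $[0,\infty]$ be the lower and upper limits of $-\log(QD(Q))/\log Q$ as $Q\to\infty$. Define
$$\gamma(\lambda)=\frac{m+\min(1,\kappa\lambda)}{m+1+\min(1,\kappa\lambda)},\qquad A_0=\frac{m+2}{m+1}\big((m+1)S\big)^{1/(m+2)}.$$
The function $\gamma$ runs from the kernel exponent $\frac{2p+1}{2p+2}$ to the smooth exponent $\frac{2p+2}{2p+3}$.

**THEOREM 4.1.** *Let Assumption 2 hold.*

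(*i*) *For every configuration,*
$$\rho_N\asymp\inf_{Q\ge1}\left\{\frac QN+Q^{\kappa-m}D(Q)^\kappa+Q^{-m-1}\right\}.\tag{9}$$
*The lower and upper limits of $-\log\rho_N/\log N$ are $\gamma(\lambda_-)$ and $\gamma(\lambda_+)$.*

(*ii*) *If $\kappa\lambda_->1$, then $\rho_N\sim A_0N^{-(2p+2)/(2p+3)}$, which does not involve the jump sizes. This applies in particular when $k\le2$ or $\alpha\in\mathbb Q^d$.*

(*iii*) *Let $k\ge3$. For Lebesgue almost every $\alpha$, we have $\lambda_\pm=1/(k-2)$, and so*
$$\rho_N=N^{-\gamma(1/(k-2))+o(1)}.$$
*The same holds if $1,\alpha_2,\dots,\alpha_{k-1}$ are algebraic and linearly independent over $\mathbb Q$.*

(*iv*) *Let $k=3$, and let $\alpha$ be irrational with irrationality exponent $\vartheta\in[2,\infty]$. Then $\lambda_-=1/(\vartheta-1)$ and $\lambda_+\ge1$.*

**Proof.** Given in Appendix A.5. ■

TABLE 1. The exponent $\gamma$ in $\mathrm{ISE}_N=N^{-\gamma+o(1)}$, under Assumption 2, for almost all positions of $k$ singular points

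| Singularity | $k\le3$ | $k=4$ | $k=5$ | $k=6$ | Kernel limit |
|---|---|---|---|---|---|
| Jump ($p=0$) | 2/3 | 3/5 | 4/7 | 5/9 | 1/2 |
| Kink ($p=1$) | 4/5 | 4/5 | 11/14 | 7/9 | 3/4 |
| $p=2$ | 6/7 | 6/7 | 17/20 | 11/13 | 5/6 |

**Remark 2.** For a density with three jumps, part (iv) gives the lower exponent $\vartheta/(2\vartheta-1)$. It equals $2/3$ for jumps at $0,1,\sqrt2$, and $1/2$ when $\alpha$ is a Liouville number. Hence no polynomial improvement of Theorem 2.2(ii) holds for every configuration.

### 4.2. Oscillation and the Limit Law

When $d<\kappa$, Theorem 4.1 gives a limiting constant for almost every configuration. Now let $d\ge\kappa$. This means $k\ge3$ for $p=0$, and $k\ge4$ for $p\ge1$.

Let $\mathcal X$ be the space of lattices of covolume one in $\mathbb R\times\mathbb R^d$, with its Haar probability measure $d\Lambda$. For $\sigma\ge0$, define
$$F(\Lambda,\sigma)=\min_{(x,y)\in\Lambda,\ x>0}\left\{\frac x\ell+\Big(\frac\ell x\Big)^m\Theta(y)+\sigma\Big(\frac\ell x\Big)^{m+1}\right\}.\tag{10}$$
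Put $(\sigma_0,A)=(S,A_0)$ if $d=\kappa$, and $(\sigma_0,A)=(0,0)$ if $d>\kappa$.

**THEOREM 4.2.** *Let $d\ge\kappa$ and $\gamma=\gamma(1/d)$. There is a null set in $\mathbb R^d$ such that, for every $f$ satisfying Assumption 2 with configuration outside it, the following hold almost surely.*

(*i*) *For every bounded continuous $\psi:\mathbb R\to\mathbb R$,*
$$\frac1{\log n}\sum_{N=2}^n\frac{\psi(N^\gamma\,\mathrm{ISE}_N)}N\longrightarrow\int_{\mathcal X}\psi\big(F(\Lambda,\sigma_0)\big)\,d\Lambda.$$

(*ii*) *The set of limit points of $N^\gamma\,\mathrm{ISE}_N$ is the whole interval $[A,\infty]$.*

*Both statements also hold with $M_N^*$ in place of $\mathrm{ISE}_N$.*

**Proof.** Given in Appendix A.5. ■

Since $M_N^*$ is deterministic, the oscillation is not sampling noise. It reflects whether a good common denominator happens to exist at the resolution that the sample size can support.

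## 5. CONCLUSIONS AND FUTURE RESEARCH

A cross-validated uniform B-spline grid is asymptotically never much worse than a Gaussian kernel estimator. Under Assumption 1 it is better in order than all the kernel estimators of Section 1.2. Under Assumption 2, its error is given by the integer minimization (8), which takes the place of the usual asymptotic MISE formula.

These results are asymptotic and hold for a fixed density. We do not claim an advantage over spatially adaptive methods. Table 1 also shows that the gain can be a small power of $N$, so its size in finite samples needs separate study. Other open directions are a faster search over grids, dependent data, and tensor product bases.

## APPENDIX A: Proofs

Positive constants $c,C$ may depend on $f$ and $\bar p$, but not on $N$ or the grid. We use four elementary facts.

*Decay.* The function $\Phi(\xi)=\sum_j|\widehat\varphi(\xi+2\pi j)|^2$ is a positive trigonometric polynomial, and $\widetilde\varphi$ has transform $\widehat\varphi/\Phi$. Hence $|K(u,v)|\le Ce^{-c|u-v|}$. For $r\ge1$, the first partial derivatives of $K$ obey the same bound almost everywhere. By bi-orthogonality, $K$ reproduces splines of degree $r$ with integer knots and polynomial growth, including polynomials of degree at most $r$.

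*The diagonal.* The Gram matrix of the $\varphi(\cdot-j)$ has nonnegative entries and unit row sums, so its inverse dominates the identity. Hence $K(u,u)\ge\sum_j\varphi(u-j)^2\ge1/(r+1)$, and
$$M(G)=B(G)+\frac{\mathbb EK_G(X,X)-\|P_Gf\|_2^2}N\ \ge\ B(G)+\frac a{(r+1)N}-\frac{R(f)}N.\tag{A.1}$$
The same matrix inequality and $\varphi\ge0$ give $\|\bar f_G\|_2^2\ge a/((r+1)N)$. Also, $\int_0^1K(u,u)du=\langle\varphi,\widetilde\varphi\rangle=1$.

*Averaging.* If $\psi$ is bounded with period one and $u\in L^1$, then
$$\int\psi(ax-\tau)u(x)dx\to\int_0^1\psi\int u\quad\text{as }a\to\infty,\text{ uniformly in }\tau.\tag{A.2}$$
This is clear for step functions $u$, which are dense in $L^1$.

*Refinement.* For $j\in\mathbb N$, $\mathcal M_{(r,a,\tau)}\subset\mathcal M_{(r,ja,j\tau)}$. So a lower bound on $B$ that holds for all $a\in[a_0,2a_0]$ and all $\tau$ also holds for $a<a_0$.

### A.1. Cross-Validation

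**LEMMA A.1.** *Let $f$ be bounded, and let $\mathcal G$ be a set of at most $N^{C_1}$ grids with $1\le a\le N^2$. There is a random variable $Z_N$, not depending on $G$, such that for large $N$, with probability at least $1-N^{-3}$, every $G\in\mathcal G$ satisfies*
$$|\mathrm{ISE}(G)-M(G)|+|\mathrm{CV}(G)-Z_N-M(G)|\le C\left(\frac{M(G)}{\log N}+\frac{\log^5N}N\right).$$
*Here $C$ may depend on $C_1$.*

**Proof.** Let $f_G=P_Gf$, so that $\|f_G\|_\infty\le C$. Write $\nu(u)=N^{-1}\sum_nu(X_n)-\mathbb Eu(X)$, and put
$$H(x,y)=K_G(x,y)-f_G(x)-f_G(y)+\|f_G\|_2^2,$$
$$U=N^{-2}\sum_{i\ne j}H(X_i,X_j),\qquad\Delta=N^{-2}\sum_iK_G(X_i,X_i).$$
Take $Z_N=-2\nu(f)-R(f)$. Expanding (1) and (2) gives
$$\begin{aligned}M&=B+\mathbb E\Delta+O(1/N),\\ \mathrm{ISE}&=B+\Delta+U+O(1/N),\\ \mathrm{CV}-Z_N&=B+\Delta-\tfrac{N+1}{N-1}U+2\nu(f-f_G)+O(1/N),\end{aligned}$$
with deterministic, uniform bounds on the remainders.

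We use the following weakened form of the inequality of Giné, Latała, and Zinn (2000, Sect. 3). Suppose that $H$ is bounded and symmetric, with $\mathbb EH(x,X)=0$ for all $x$. Then for $z\ge1$ and a universal constant $C_0$, with probability at least $1-C_0e^{-z}$,
$$\Big|\sum_{i\ne j}H(X_i,X_j)\Big|\le C_0z^2\Big(N\sup_x\{\mathbb EH(x,X)^2\}^{1/2}+\|H\|_\infty\Big).$$
In our case $\mathbb EH(x,X)^2\le Ca$ and $\|H\|_\infty\le Ca\le CN\sqrt a$.

Let $W=B+a/N$. By (A.1), $1/N\le W\le C(M+1/N)$. Apply the inequality above to $U$ and Hoeffding's inequality to $\Delta$. Apply Bernstein's inequality to $\nu(f-f_G)$, whose summands are bounded and have variance at most $CB$. A union bound gives, with the required probability,
$$|U|+|\nu(f-f_G)|\le C\log^2N\sqrt{W/N},\qquad|\Delta-\mathbb E\Delta|\le CW\sqrt{\log N/N}.$$
Finally, $\log^2N\sqrt{W/N}\le W/\log N+\log^5N/N$. ■

**Proof of Proposition 2.1.** On the event of Lemma A.1, compare $\mathrm{CV}(\widehat G)$ with the criterion at a minimizer of $M$ over $\mathcal G_N$. This bounds $M(\widehat G)$, and then $\mathrm{ISE}_N$. Off that event, $\mathrm{ISE}_N\le CN$, which contributes $O(N^{-2})$ to the mean. ■

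### A.2. Two Lemmas on the Bias

Assumption 1 implies (4) with $s=p+1$ and $\mathcal J=\sum_iJ_i^2$. This is Wiener's lemma. Indeed, $|\omega|^{p+1}|\widehat f|=|\widehat\mu|$. The mean of $|\widehat\mu|^2$ over an interval $I$ is the $\mu\otimes\mu$ integral of $|I|^{-1}\int_Ie^{i\omega(y-y')}d\omega$. This integrand tends boundedly to $\mathbb 1[y=y']$ as $|I|\to\infty$.

**LEMMA A.2.** *Let $f$ be bounded and satisfy* (4)*, and let $r+1\ne s$. Then $B(r,a,\tau)\ge c\min(1,a^{1-2s})$ for all $a,\tau$. Consequently, $\inf_{a,\tau}M(r,a,\tau)\ge cN^{-(2s-1)/(2s)}$ for large $N$.*

**Proof.** Let $u\in\mathcal M_G$. Since $|\widehat\varphi(\xi)|=|\sin(\xi/2)/(\xi/2)|^{r+1}$, the function $|\omega|^{r+1}|\widehat u(\omega)|$ has period $2\pi a$. Thus $Y(\omega)=\omega^s|\widehat u(\omega)|$ satisfies, for $\omega>0$,
$$Y(\omega+2\pi a)=(1+2\pi a/\omega)^{s-r-1}Y(\omega).$$
Consider the $L^2$ norms of $Y$ on $[\pi a,2\pi a]$ and on $[3\pi a,4\pi a]$. One is at least $2^{|s-r-1|}$ times the other. By (4), the two corresponding norms of $\omega^s|\widehat f|$ are both $(\pi a\mathcal J)^{1/2}(1+o(1))$.

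So on one of the two intervals, $\omega^s(\widehat f-\widehat u)$ has norm at least $c\sqrt a$. Plancherel's identity gives $\|f-u\|_2^2\ge ca^{1-2s}$ for large $a$. Refinement covers small $a$, and (A.1) gives the bound on $M$. ■

**Proof of Proposition 2.3.** The lower bound is Lemma A.2. The sinc estimator with frequency cutoff $\Omega$ has MISE at most $\Omega/(\pi N)+\pi^{-1}\int_\Omega^\infty|\widehat f|^2$. Summing (4) over dyadic intervals bounds the integral by $C\Omega^{1-2s}$. Take $\Omega=N^{1/(2s)}$. ■

**LEMMA A.3.** *Let $\Gamma(v,v')=\int T(u,v)T(u,v')du$, so that $w(v)=\Gamma(v,v)$.*

(*i*) *$\Gamma(v+1,v'+1)=\Gamma(v,v')$ and $|\Gamma(v,v')|\le C\|v\|_{\mathbb Z}\,e^{-c|v-v'|}$.*

(*ii*) *$w$ is Lipschitz, $w(v)\asymp\|v\|_{\mathbb Z}^\kappa$, and $w(v)\sim c_p|v|^\kappa$ as $v\to0$, with $c_p>0$.*

(*iii*) *Under Assumption 1,*
$$B(p,a,\tau)=a^{-m}\iint\Gamma(ay-\tau,ay'-\tau)\,\mu(dy)\mu(dy').\tag{A.3}$$

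**Proof.** Periodicity is inherited from $K$. We have $|T(u,v)|\le Ce^{-c|u-v|}$. For $u<v$ this follows directly from the decay of $K$. For $u\ge v$, first subtract the polynomial $(\cdot-v)^p$, which $K$ reproduces. Moreover, $T(\cdot,v)$ vanishes almost everywhere exactly when $(\cdot-v)_+^p$ is a spline with integer knots, that is, when $v\in\mathbb Z$.

For $p=0$, we have $\Gamma(v,v')=\min(v,v')-vv'$ for $v,v'\in[0,1)$, and $\Gamma=0$ for points in different cells. This gives (i) and (ii).

For $p\ge1$,
$$\partial_vT(u,v)=-\frac1{(p-1)!}\Big\{(u-v)_+^{p-1}-\int K(u,z)(z-v)_+^{p-1}dz\Big\}$$
obeys the same exponential bound. Integrating from the nearest integer gives $|T(u,v)|\le C\|v\|_{\mathbb Z}e^{-c|u-v|}$. These bounds yield (i) and the Lipschitz property. By dominated convergence, $w(v)/v^2\to c_p=\|\partial_vT(\cdot,0)\|_2^2$. This limit is positive, because splines of degree $p$ are $C^{p-1}$ and $u_+^{p-1}$ is not. Since $w$ is continuous and positive off $\mathbb Z$, (ii) follows.

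For (iii), Taylor's formula shows that $f(z)$ differs almost everywhere from a polynomial of degree at most $p$ by
$$\frac1{p!}\int\big\{(z-y)_+^p-\mathbb 1[y\le0](z-y)^p\big\}\mu(dy).$$
The integrand is bounded by $|z|^p$. Polynomial reproduction and Fubini's theorem give
$$f(x)-P_Gf(x)=a^{-p}\int T(ax-\tau,ay-\tau)\mu(dy)\quad\text{a.e.}\tag{A.4}$$
Squaring and integrating proves (A.3). ■

### A.3. Proof of Theorem 2.2

(i) Take $r=1$. The average of $K_G$ over $\tau$ is a convolution kernel with transform $(|\widehat\varphi|^2/\Phi)(\omega/a)$. This gives the error-kernel identity of Blu and Unser (1999) for the average bias. Together with (A.1), it yields
$$\int_0^1M(1,a,\tau)d\tau\le\frac1{2\pi}\int\mathcal E(\omega/a)|\widehat f(\omega)|^2d\omega+\frac aN,\qquad\mathcal E=1-\frac{|\widehat\varphi|^2}\Phi.$$

We have $\mathcal E\le1$ and $\mathcal E(\xi)\le\xi^4\sum_{j\ne0}(\xi+2\pi j)^{-4}$. The sum is even and convex on $[-\pi,\pi]$, so on that interval
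$$\mathcal E(\xi)\le(\pi^4/48-1)(\xi/\pi)^4\le1.03\,(\xi/\pi)^4.$$
By concavity, $1-e^{-\xi^2/(2\pi)}\ge(1-e^{-\pi/2})\min(1,\xi^2/\pi^2)$. Since $2(1-e^{-\pi/2})^2>1.25$, we obtain
$$\mathcal E(\xi)\le2\big(1-e^{-\xi^2/(2\pi)}\big)^2\quad\text{for all }\xi.$$

On the other hand, with $a_b=1/(\sqrt\pi\,b)$,
$$\mathrm{MISE}_b\ge\frac1{2\pi}\int\big(1-e^{-b^2\omega^2/2}\big)^2|\widehat f(\omega)|^2d\omega+\frac{a_b}{2N}-\frac{R(f)}N.\tag{A.5}$$
Since $\inf_b\mathrm{MISE}_b\to0$, only bandwidths with $a_b\le N$ matter for large $N$. For $a=\lceil a_b\rceil$, the displays above show that some $\tau$ has $M(1,a,\tau)\le2\,\mathrm{MISE}_b+C/N$. By the derivative bound on $K$, rounding $\tau$ to a multiple of $1/N$ changes $M$ by $O(1/N)$. Therefore $M_N^\circ\le2\inf_b\mathrm{MISE}_b+C/N$.

The integral in (A.5) is at least $c\min(1,b^4)$, so $\inf_b\mathrm{MISE}_b\ge cN^{-4/5}$. The remainders in Proposition 2.1 are thus negligible, which proves (i).

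(ii) The diagonal $y=y'$ contributes $\sum_iJ_i^2w(at_i-\tau)$ to the integral in (A.3). The rest is bounded by
$$C\iint_{y\ne y'}e^{-ca|y-y'|}\,|\mu|(dy)\,|\mu|(dy'),$$
which tends to zero as $a\to\infty$.

Fix $\varepsilon>0$, and choose $n$ with $\sum_{i>n}J_i^2\le\varepsilon$. The integers $q$ with $\max_{i\le n}\|qt_i\|_{\mathbb Z}<\varepsilon$ have bounded gaps. To see this, note that the closure of the orbit $\{q(t_1,\dots,t_n):q\in\mathbb Z\}$ in the torus is compact. It is therefore covered by the $\varepsilon$-balls around finitely many orbit points.

For large $N$, such a $q$ exists between $(\varepsilon N)^{1/(m+1)}$ and twice that number. Then $(p,q,0)\in\mathcal G_N$, and
$$M_N^\circ\le C\big(q/N+\varepsilon q^{-m}\big)\le C\varepsilon^{1/(m+1)}N^{-m/(m+1)},$$
with $C$ independent of $\varepsilon$. Hence
$$M_N^*\le M_N^\circ=o\big(N^{-m/(m+1)}\big).\tag{A.6}$$
Proposition 2.1 and the Borel–Cantelli lemma transfer this bound to $\mathbb E\,\mathrm{ISE}_N$ and, almost surely, to $\mathrm{ISE}_N$ and $M(\widehat G)$. Lemma A.2 with $s=p+1$ then excludes $\hat r\ne p$ for large $N$.

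(iii) Let $\phi_N$ be the empirical characteristic function, and put $\zeta=\phi_N-\widehat f$. Set $\Omega=N^{1/(m+1)}$. Divide $[\Omega,2\Omega]$ into $n$ equal intervals, where $n$ is a constant chosen below. On each interval $I$, use the inner product $\langle u,v\rangle_I=(N/|I|)\int_Iu\bar v$. By (4), for large $N$,
$$s_0:=2^{-m-2}\mathcal J\le\|\widehat f\|_I^2\le2\mathcal J=:s_1.$$

We claim that $\langle\zeta,\widehat f\rangle_I\to0$ and $\|\zeta\|_I^2\to1$ in probability. The first quantity equals $(N/|I|)\,\nu(u)$, where $u(x)=\int_Ie^{i\omega x}\overline{\widehat f(\omega)}d\omega$. By Plancherel's identity, its variance is at most $CN|I|^{-2}\int_I|\widehat f|^2=O(1/|I|)$.

The second equals $N^{-1}\sum_{i,j}H(X_i,X_j)$, where $H$ is the doubly centered version of $|I|^{-1}\int_I\cos(\omega(x-y))d\omega$. Each diagonal term is $1+O(\sup_I|\widehat f|)=1+o(1)$. The off-diagonal part has mean zero and variance at most $2\mathbb EH(X_1,X_2)^2=O(1/|I|)$. This proves the claim.

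It follows that $\|\phi_N\|_I^2=1+\|\widehat f\|_I^2+o_P(1)$, and that
$$\min_{z\in\mathbb C}\|z\phi_N-\widehat f\|_I^2=\|\widehat f\|_I^2-\frac{|\langle\phi_N,\widehat f\rangle_I|^2}{\|\phi_N\|_I^2}\ge\frac{s_0}{1+s_0}-o_P(1).$$
For any $L\in\mathcal K_V$, the transform $\widehat L$ is within $V/n$ of a constant on one of the $n$ intervals. On that interval,
$$\|\widehat L\phi_N-\widehat f\|_I\ge\sqrt{\frac{s_0}{1+s_0}}-\frac Vn\sqrt{1+s_1}-o_P(1),$$
with a remainder that does not depend on $L$. Choose $n$ so that the constant part is positive. By Plancherel's identity, with probability tending to one,
$$\|\widetilde f_L-f\|_2^2\ge c\,\Omega/N=cN^{-m/(m+1)}\quad\text{for all }L\in\mathcal K_V.\qquad■$$

### A.4. The Error Formula

**Proof of Proposition 3.1.** Insert $\mu=\sum_iJ_i\delta_{t_i}+g\,dx$ into the integral in (A.3), and write $v_i=at_i-\tau$. The products of two atoms contribute $\sum_iJ_i^2w(v_i)+O(e^{-ca})$.

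By Lemma A.3(i) and the Cauchy–Schwarz inequality, the product of the $i$th atom with $g$ is at most
$$C\|v_i\|_{\mathbb Z}\,a^{-1/2}\Big(\int e^{-ca|y-t_i|}g(y)^2dy\Big)^{1/2}=o\big(\|v_i\|_{\mathbb Z}\,a^{-1/2}\big)=o\big(w(v_i)+1/a\big).$$

The remaining term is
$$\frac1a\iint\Gamma(ay-\tau,ay-\tau+z)\,g(y)\,g(y+z/a)\,dz\,dy.$$
Translation is continuous in $L^2$, so replacing $g(y+z/a)$ by $g(y)$ costs $o(1/a)$. By (A.2), the term then equals
$$\frac{R(g)}a\int_0^1\!\!\int\Gamma(v,v')\,dv'dv+o(1/a).$$
By periodicity, the double integral is $\int_0^1b(u)^2du$, where $b(u)=\int T(u,v)dv$.

As in (A.4), $b$ is the residual of $u^{p+1}/(p+1)!$ after applying $K$. Now $u^{p+1}-\mathsf B_{p+1}(\{u\})$ is a spline of degree $p$. Also, $\mathsf B_{p+1}(\{u\})$ is periodic with mean zero, so by the partition of unity it is orthogonal to every $\varphi(\cdot-j)$. Hence $b(u)=\mathsf B_{p+1}(\{u\})/(p+1)!$, and the term equals $(S+o(1))/a$.

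Since $S>0$, this proves the formula for $B$. By (A.2), $\mathbb EK_G(X,X)\sim a$, so (A.1) gives the formula for $M$. ■

**Proof of Theorem 3.2.** By (6), Lemma A.2, and refinement, every grid has
$$B(G)\ge c\min(1,a^{-m-1}).\tag{A.7}$$

Consider any sequence of grids with $M(G)=o(N^{-m/(m+1)})$. By Lemma A.2, $r=p$ eventually, and by (A.7), $a\to\infty$. With $\delta=\max_i\|at_i-\tau\|_{\mathbb Z}$, formula (6) gives
$$M(G)\ge c\big(a/N+a^{-m}\delta^\kappa\big)\ge c\,\delta^{\kappa/(m+1)}N^{-m/(m+1)}.\tag{A.8}$$
Therefore $\delta\to0$.

*Lower bound.* Take grids with $M(G)\sim M_N^*$. The preceding paragraph applies by (A.6). Let $k\ge2$, and write $at_i-\tau=n_i+e_i$ with $n_i\in\mathbb Z$ and $|e_i|\le\delta$. Put
$$q=n_k-n_1,\qquad u=e_k-e_1,\qquad y_i=q\alpha_i-(n_i-n_1).$$
Then $a\ell=q+u$, so $a\sim q/\ell$. Also $y_1=y_k=0$ and $e_i=y_i+u\alpha_i+e_1$. Hence
$$\sum_iJ_i^2w(e_i)=(1+o(1))\,c_p\sum_iJ_i^2|e_i|^\kappa\ge(1-o(1))\,\Theta(y).$$
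By (6), $M_N^*\ge(1-o(1))\rho_N$. For $k=1$, the same conclusion follows with $q=\lceil a\rceil$.

*Upper bound.* Let $(q,n)$ attain (8), and put $y=q\alpha-n$. The lower bound and (A.6) give $\rho_N=o(N^{-m/(m+1)})$. So $q\to\infty$, $q=o(N)$, and, as in (A.8), $\Theta(y)\to0$.

Let $(u,v)$ attain (7), taking $u=v=0$ if $k\le2$. Then $e_i=y_i+u\alpha_i+v\to0$ for each $i$, and $u=e_k-e_1\to0$. Choose
$$a=(q+u)/\ell,\qquad\tau\equiv at_1-v\pmod 1.$$
Then $at_i-\tau\equiv e_i\pmod1$, and (6) gives $M(p,a,\tau)\sim\rho_N$.

Now round $a$ and $\tau$ to multiples of $1/N$. Since $w$ is Lipschitz, the sum in (6) changes by $O(1/N)$. This is negligible, because $a^{-m}/N=o(a^{-m-1})$. Thus $M_N^\circ\le(1+o(1))\rho_N$.

We have shown that $M_N^*\sim M_N^\circ\sim\rho_N$. Since $\rho_N\ge A_0N^{-(m+1)/(m+2)}$, Proposition 2.1 and the Borel–Cantelli lemma give (i). Applying (A.8) to $\widehat G$ gives (ii).

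*Proof of (iii).* The upper bound follows from (i). Grids with $a<1$ have $\mathrm{ISE}\ge B\ge c$, and grids with $a>N^2$ have $\|\bar f_G\|_2^2\ge cN$. Both kinds can be ignored.

Fix a large integer $b$, and let $\mathcal G'$ consist of the grids with $1\le a\le N^2$ for which $a$ and $\tau$ are multiples of $N^{-b}$. Round each remaining grid $G$ down to $G'=(r,a',\tau')\in\mathcal G'$. With probability tending to one, all $|X_n|\le N^{2/\eta}$. On this event, $aX_n-\tau$ and $a'X_n-\tau'$ differ by at most $\epsilon=2N^{2/\eta-b}$.

Call $X_n$ *critical* for $G'$ if $|X_n|\le N^{2/\eta}$ and $\|a'X_n-\tau'\|_{\mathbb Z}\le\epsilon$. This has probability at most $CN^{2/\eta}\epsilon\le N^{-b/2}$. The probability that some $G'$ has five critical observations is therefore at most $CN^{2b+2}(N^{1-b/2})^5$, which tends to zero for large $b$.

For a noncritical observation,
$$\|K_G(\cdot,X_n)-K_{G'}(\cdot,X_n)\|_2^2\le Ca\epsilon\le N^{-2}.$$
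When $r\ge1$, this follows from the derivative bound on $K$. When $r=0$, the two functions are normalized indicators of intervals whose endpoints differ by $O(\epsilon/a)$. For a critical observation, the same squared norm is at most $Ca$.

Hence $\|\bar f_G-\bar f_{G'}\|_2^2\le Ca/N^2$, which is $o(M(G'))$ uniformly by (A.1). Lemma A.1, applied to $\mathcal G'$, now gives
$$\mathrm{ISE}(G)\ge(1-o(1))M(G')\ge(1-o(1))M_N^*$$
uniformly, with probability tending to one. ■

### A.5. Rates and the Limit Law

**Proof of Theorem 4.1.** (i) Let $\Psi(Q)=Q^{\kappa-m}D(Q)^\kappa+Q^{-m-1}$. It is nonincreasing, because $\kappa\le m$. Since $\Theta(y)\asymp|y|_\infty^\kappa$ and $|q\alpha-n|_\infty\ge qD(q)$, the lower bound in (9) holds. For the upper bound, take a fraction attaining $D(Q)$. Multiply its numerators and denominator by an integer that puts the denominator in $(Q/2,Q]$, and insert the result in (8).

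For $\beta>0$, put $Q=N^{1/(\beta+1)}$. By monotonicity, the infimum in (9) lies between $\min\{Q^{-\beta},\Psi(Q)\}$ and $Q^{-\beta}+\Psi(Q)$. Therefore
$$\Psi(Q)\le Q^{-\beta}\ \Rightarrow\ \rho_N\le CN^{-\beta/(\beta+1)},\qquad\Psi(Q)\ge Q^{-\beta}\ \Rightarrow\ \rho_N\ge cN^{-\beta/(\beta+1)}.$$
We may let $N$ be real here, since rounding it changes $\rho_N$ by a bounded factor. The lower and upper limits of $-\log\Psi(Q)/\log Q$ are $m+\min(1,\kappa\lambda_-)$ and $m+\min(1,\kappa\lambda_+)$. The stated exponents follow.

(ii) Dropping $\Theta$ from (8) gives $\rho_N\ge A_0N^{-(m+1)/(m+2)}$. The two remaining terms are minimized over real $q$ at $q_*=\ell((m+1)SN)^{1/(m+2)}$.

Choose $\lambda\in(1/\kappa,\lambda_-)$ and $\varepsilon>0$ with $(1-\varepsilon)(1+\lambda)>1+1/\kappa$. Take a fraction attaining $D(q_*^{1-\varepsilon})$. Write it as $n/q$, where $q$ is the multiple of its denominator nearest to $q_*$. Then $q\sim q_*$, and for large $N$,
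$$|q\alpha-n|_\infty\le2q_*^{\,1-(1-\varepsilon)(1+\lambda)}=o(q_*^{-1/\kappa}).$$
The middle term of (8) is thus negligible at $(q,n)$.

(iii) Suppose that for every $\varepsilon>0$ there is $c_\varepsilon>0$ with
$$\min_{n\in\mathbb Z^d}|q\alpha-n|_\infty\ge c_\varepsilon q^{-1/d-\varepsilon}\quad\text{for all }q\ge1.\tag{A.9}$$
This holds for almost every $\alpha$ by the Borel–Cantelli lemma. For the stated algebraic vectors, it is the theorem of Schmidt (1970).

From (A.9), $QD(Q)\ge c_\varepsilon Q^{-1/d-\varepsilon}$. Conversely, Dirichlet's theorem gives $q\le Q$ and $n$ with $|q\alpha-n|_\infty\le CQ^{-1/d}$. Then (A.9) forces $q\ge Q^{1-o(1)}$, so $QD(Q)\le Q^{-1/d+o(1)}$. Hence $\lambda_\pm=1/d$.

(iv) Let $n_j/q_j$ be the continued fraction convergents of $\alpha$. We use the classical relations
$$\frac1{2q_jq_{j+1}}\le\Big|\alpha-\frac{n_j}{q_j}\Big|\le\frac1{q_jq_{j+1}},\qquad\limsup_j\frac{\log q_{j+1}}{\log q_j}=\vartheta-1.$$
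For $q_j\le Q<q_{j+1}$, they give $QD(Q)\le1/q_j$. So $\lambda_-\ge1/(\vartheta-1)$, and taking $Q=q_j$ gives $\lambda_+\ge1$.

Now take $Q=q_{j+1}/2$. Any fraction other than $n_j/q_j$ with denominator at most $Q$ is at least $2/(q_jq_{j+1})$ away from $n_j/q_j$. It is therefore at least $1/(q_jq_{j+1})$ away from $\alpha$. Hence $QD(Q)\ge1/(4q_j)$, and $\lambda_-\le1/(\vartheta-1)$. ■

**Proof of Theorem 4.2.** For $Q\ge1$, define
$$\Lambda_Q=\big\{\big(q/Q,\ Q^{1/d}(q\alpha-n)\big):q\in\mathbb Z,\ n\in\mathbb Z^d\big\}\in\mathcal X.$$
Put $Q_N=N^{1/(m+1+\kappa/d)}$ and $\sigma_N=SQ_N^{\kappa/d-1}$, so that $\sigma_N\to\sigma_0$. Since $\Theta$ is homogeneous of degree $\kappa$, (8) and (10) give the identity
$$N^\gamma\rho_N=F(\Lambda_{Q_N},\sigma_N).\tag{A.10}$$

*The function $F$ is continuous on $\mathcal X\times[0,\infty)$.* A lattice vector with $x>0$ varies continuously under small perturbations of the lattice. This gives upper semicontinuity.

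Now let $(\Lambda^j,\sigma^j)\to(\Lambda,\sigma)$, and let $(x_j,y_j)\in\Lambda^j$ have $x_j>0$ and bounded cost in (10). Then $x_j\le C$ and $\Theta(y_j)\le Cx_j^m$, so a subsequence converges to some $(x,y)\in\Lambda$. The limit is nonzero, because the shortest vectors of the $\Lambda^j$ have lengths bounded below. It has $x>0$, because $x=0$ would force $y=0$. The costs therefore converge to the cost of $(x,y)$. This gives lower semicontinuity, and it also shows that the minimum in (10) is attained.

*Equidistribution.* We use the following result (Kleinbock, Shi, and Weiss, 2017). For almost every $\alpha\in\mathbb R^d$ and every continuous, compactly supported function $\chi$ on $\mathcal X$,
$$\frac1{\log Q}\int_1^Q\chi(\Lambda_u)\frac{du}u\longrightarrow\int_{\mathcal X}\chi\,d\Lambda\quad\text{as }Q\to\infty.$$
Fix such an $\alpha$. The function $\chi$ is uniformly continuous, $Q_{N+1}/Q_N\to1$, and $\log Q_N$ is proportional to $\log N$. So the integral average can be replaced by $(\log n)^{-1}\sum_{N\le n}\chi(\Lambda_{Q_N})/N$.

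The limit is a probability measure, so the convergence extends to all bounded continuous $\chi$. By (A.10) and the continuous mapping theorem, statement (i) holds with $\rho_N$ in place of $\mathrm{ISE}_N$.

*Limit points.* Haar measure has full support, so every lattice is a limit point of $(\Lambda_{Q_N})$. Hence every value of $F(\cdot,\sigma_0)$ is a limit point of $N^\gamma\rho_N$. These values form an interval, because $\mathcal X$ is connected.

At the lattice $x\mathbb Z\times(x^{-1/d}\mathbb Z)^d$, the value of $F(\cdot,\sigma_0)$ lies between $x/\ell$ and $x/\ell+\sigma_0(\ell/x)^{m+1}$. Varying $x$ shows that the interval is unbounded and has infimum at most $A$. On the other hand, $F(\cdot,\sigma_N)\ge A$ for all $N$. The limit points of $N^\gamma\rho_N$ are therefore exactly $[A,\infty]$.

By Theorem 3.2(i), $M_N^*/\rho_N\to1$ and, almost surely, $\mathrm{ISE}_N/\rho_N\to1$. Both conclusions carry over to these two sequences. ■
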